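# POLYLOGARITHMIC PRECISION FOR CERTIFYING DITHERED, DISSIPATIVE TRAINING ON ANALYTIC LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the precision needed to certify $H$ updates of nonconvex training. The loss is a fixed real-analytic function, the run stays in a compact region, and the optimizer satisfies a dissipation condition there. The condition holds for gradient descent when step size times sharpness is below $2$, and for momentum $\mu$ when that product is below $2(1-\mu)$. It also holds for a smooth form of full-batch AdamW at small steps. Critical points may be arbitrarily degenerate.

Add an independent random sign of size about $H^{-3}$ to each coordinate at each update. We prove that, from every checkpoint and with high probability, the Green operator of the resulting run has norm $\exp(\operatorname{polylog}H)$. A matrix-free certificate for that run therefore closes with $\operatorname{polylog}H$ bits, whereas box continuation can require $\Omega(H)$ bits. Without the added signs, mean sensitivity to the checkpoint is $\exp(\operatorname{polylog}H)$, and every sufficiently accurate numerical run is shadowed by $\operatorname{polylog}H$ exact segments. These results follow from a polylogarithmic bound on prediction reversals that tolerates both momentum and rounding. The bounds are asymptotic in $H$: their constants depend on the loss, and the power of the logarithm is linear in the dimension.

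## 1 INTRODUCTION

A training certificate needs enough bits to pay for the amplification of local errors. GreenCert (Anonymous, 2027) measures this amplification by the norm $\kappa$ of a finite-window Green operator. It encloses 8,192 momentum updates using 128 to 256 bits. On one of its development checkpoints, direct interval continuation reaches 3,422 updates at 51,968 bits. That work measures $\kappa$ separately for each run. Its enclosure theorem does not say whether the gain must remain manageable as the window grows.

The standard estimate for a nonconvex loss is $\log\kappa=O(H)$, which would leave no asymptotic advantage in precision. Decrease of the loss does not directly improve this estimate. While drifting slowly along a degenerate valley, a run might pass through many small instabilities at almost no cost in loss or path length.

We show that, for a fixed analytic loss and a dissipative optimizer on a compact region, a small dither leaves only polylogarithmically many such passages. The geometric step bounds the variation of observables that resolve distance $\sigma$ by a power of $\log(H/\sigma)$. Finite path length gives only $O(1/\sigma)$. Applied to pairs of runs, our bound covers all numerical trajectories by quasi-polynomially many thin tubes. Each large amplification of the dither halves the probability of remaining in a given tube, so few amplifications can occur.

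Momentum trajectories can spiral forever, even on a quadratic. The recent non-oscillation theorems for gradient flows therefore cannot supply the geometric step. We treat momentum as descent with respect to a nonsymmetric positive bilinear form and work directly with the discrete, rounded updates.

Section 2 defines the problem, Section 3 states the results, and Section 4 examines the assumptions. The appendices contain the proofs.

## 2 VERIFICATION PROBLEM

Let $G$ be an optimizer map on states $z\in\mathbb R^n$, which include any auxiliary variables. Fix a compact region $\Omega$ and a horizon $H\ge2$. A path $z_0,\dots,z_H$ *stays in* $\Omega$ if the segments joining consecutive states lie in $\Omega$. For $0<\sigma\le1$, such a path is *$\sigma$-admissible* if its defects satisfy
$$|z_{t+1}-G(z_t)|\le\sigma/H. \tag{1}$$
The defects are otherwise arbitrary. Write $\Delta z_t=z_{t+1}-z_t$ and $\ell=\log(2H/\sigma)$.

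Put $J_t=DG(z_t)$. The Green operator sends $(g_0,\dots,g_{H-1})$ to the solution of $h_0=0$, $h_{t+1}=J_th_t+g_t$. Its Euclidean operator norm $\kappa$ is the *gain* of the path.

We call $G$ *dissipative on* $\Omega$ if there are an energy $U$ and a matrix field $B$ with the following properties. The maps $G,U,B$ are real analytic on a neighborhood of $\Omega$, where
$$B(z)\,(G(z)-z)=-\nabla U(z). \tag{2}$$
For some $\gamma>0$, all $z,z'\in\Omega$ and all $h$,
$$\langle B(z)h,h\rangle\ge\gamma|h|^2+\tfrac12\max\{0,\langle\nabla^2U(z')h,h\rangle\}. \tag{3}$$
The matrix $B$ need not be symmetric.

Constants $C,c>0$ may change between occurrences. They depend on $G,U,B,\Omega$ and any fixed family of observables. They never depend on the checkpoint, path, horizon or tolerances. Throughout, $q=40n+23$.

## 3 GAIN AND PRECISION BOUNDS

**A three-dimensional example.** Unit-step gradient descent on $(x_1+x_2+x_3)^2/6$ has Jacobian $I-\mathbf 1\mathbf 1^\top/3$. This is an orthogonal projection, so $\kappa\le H$. Its absolute row sums are $4/3$. A coordinate box with all radii at least $2^{-b}$ therefore has radii at least $(4/3)^H2^{-b}$ after $H$ steps of box continuation. This is the classical wrapping effect (Moore, 1966), and it separates $O(\log H)$ bits from $\Omega(H)$ bits. Below, a polylogarithmic upper bound is obtained without convexity.

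### 3.1 OPTIMIZERS COVERED

Let $\mathcal L$ be an analytic loss and $\eta>0$ the step size. Networks built from tanh, exact-erf GELU, softmax attention and LayerNorm with positive offset have analytic cross-entropy losses. Let $\lambda_{\max}$ bound the eigenvalues of $\nabla^2\mathcal L$ from above at the parameters occurring in $\Omega$.

**Proposition 1 (Dissipative optimizers).** *The following maps are dissipative on $\Omega$.*

1. *Gradient descent, if $\eta\lambda_{\max}<2$.*
2. *Momentum, $G(x,w)=(x-\mu w-\eta\nabla\mathcal L(x),\ \mu w+\eta\nabla\mathcal L(x))$, if $0<\mu<1$ and $\eta\lambda_{\max}<2(1-\mu)$.*
3. *Full-batch AdamW without bias correction, with denominator $\sqrt{s+\epsilon^2}$ for $\epsilon>0$ and decay $\lambda\ge0$, if $\Omega\subset\{s>-\epsilon^2,\ \lambda\|x\|_\infty<1\}$ and $\eta$ is sufficiently small.*

The second map is the one used in GreenCert. For the first two maps, confinement can be automatic. If $\Omega=\{U\le U(z_0)+1\}$ is compact and (3) holds on it, then paths from $z_0$ satisfying (1) with $\sigma\le c$ stay in $\Omega$. Appendix A proves these statements.

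### 3.2 OUTPUT VARIATION

We use *definable* to mean globally subanalytic. This class contains polynomials and analytic functions restricted to compact boxes. It is closed under composition, division, maxima and quantification over real variables.

An interval $I$ of steps is *calm* for a sequence $u_t$ if $|I|=1$ or
$$|I|\sum_{t\in I}|\Delta u_t|^2\le1.$$

**Theorem 1 (Polylogarithmic variation).** *Let $G$ be dissipative on $\Omega$. Fix a definable family of maps $\psi$ on $\mathbb R^n$ and a constant $C_*$. Suppose a member satisfies $|\psi|\le C_*$ and is $(C_*/\sigma)$-Lipschitz. For every $\sigma$-admissible path, the steps split into at most $C\ell^{20(n+1)}$ intervals that are calm for $\psi(z_t)$. In particular,*
$$\sum_{t<H}|\psi(z_{t+1})-\psi(z_t)|\le C\ell^{20(n+1)}.$$

For an analytic prediction margin $m$, take $\psi$ to be $m/\sigma$ clipped to $[-1,1]$ and cut off away from $\Omega$. The margin then passes between $m\ge\sigma$ and $m\le-\sigma$ at most $C\ell^{20(n+1)}$ times. Appendices B and C give the proof.

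### 3.3 FIXED-ANCHOR GAIN

The *dithered run* from $z_0$ is the exact-real iteration
$$z_{t+1}=G(z_t)+\tau\xi_t, \tag{4}$$
where the $\xi_t$ are independent and uniform on $\{-1,1\}^n$.

**Theorem 2 (Quasi-polynomial gain).** *Let $G$ be dissipative on $\Omega$, $0<\tau\le cH^{-3}$ and $0<\delta\le1/2$. For every checkpoint $z_0$, with probability at least $1-\delta$, the run (4) either fails to stay in $\Omega$ or satisfies*
$$\log\kappa\le C\big(\log^q(1/\tau)+\log H\,\log(1/\delta)\big). \tag{5}$$

For $\tau=cH^{-3}$ and $\delta=1/H$, the right side is $O(\log^qH)$. The checkpoint may be chosen adversarially for each horizon. Appendix D gives the proof.

### 3.4 FINITE-WINDOW CLOSURE

Once its signs are recorded, (4) is a deterministic trajectory to which the GreenCert test applies. As in that work, the verifier is supplied with a valid Lipschitz bound for $DG$, here on a fixed neighborhood of $\Omega$.

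**Corollary 1 (Polylogarithmic precision).** *Under the assumptions of Theorem 2, let $0<\varepsilon_0\le1$ and*
$$b\ge C\big(\log^q(1/\tau)+\log H\,\log(1/\delta)\big)+\log_2(1/\varepsilon_0).$$
*There is a verifier that uses one ideal Gaussian probe, $H$ evaluations of $G$ and $H$ Jacobian–vector products, each to verified absolute accuracy $2^{-b}$, with two guarantees.*

1. *With probability at least $1-2\delta$, either the run fails to stay in $\Omega$ or the verifier issues an enclosure of radius at most $\varepsilon_0$ for all states of (4).*
2. *It issues a false enclosure with probability at most $\delta$.*

### 3.5 RUNS WITHOUT DITHER

**Theorem 3 (Shadowing and checkpoint sensitivity).** *Let $G$ be dissipative on $\Omega$.*

*(a) Every path that stays in $\Omega$ and has defects at most $\nu\le cH^{-2}$ splits into at most $C\log^qH$ pieces, each within $CH\nu$ of an exact orbit segment of $G$.*

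*(b) Let $X_H$ be the set of checkpoints whose exact runs stay in $\Omega$ for $H$ updates. Then*
$$\int_{X_H}\|DG^H(z)\|\,dz\le\exp(C\log^qH).$$

Part (a) is deterministic. It applies to any floating-point run in $\Omega$ with the stated local error. Part (b) and Markov's inequality bound the sensitivity at all but a small-volume subset of $X_H$. Appendix E proves both parts.

## 4 ROLE OF THE ASSUMPTIONS

**Dither.** An exact gradient-descent run started at a strict saddle stays there and has gain $e^{\Omega(H)}$. A bound valid from every checkpoint therefore needs a perturbation.

**Dissipation.** Unit-step gradient descent on $4x^3/3-3x^2/2$ is the map $G(x)=4x(1-x)$. It preserves $[0,1]$ and satisfies $\int_0^1|DG^H|=2^H$. Analyticity and confinement alone do not imply Theorem 3(b).

**Logarithmic growth.** Momentum on $x^2/2$ with $\mu=0.9$ and $\eta=0.1$ is dissipative and has nonreal multipliers of modulus $\sqrt{0.9}$. A nonzero run changes sign infinitely often. It passes between $x\ge\sigma$ and $x\le-\sigma$ a total of $\Theta(\log(1/\sigma))$ times. The bound in Theorem 1 cannot be a constant.

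## 5 RELATED WORK AND SCOPE

Finite length of definable gradient trajectories goes back to Łojasiewicz and to Kurdyka (1998). Josz et al. (2023) prove length bounds for momentum. The momentum energy used here is classical (Zavriev & Kostyuk, 1993), and Bégout et al. (2015) treat damped dynamics as a quasi-gradient system. Our AdamW energy adapts the barrier construction of Chen et al. (2024).

The closest geometric results concern the finiteness conjecture of Moussu and Kurdyka, stated in Kurdyka et al. (2000). Two recent preprints present non-oscillation theorems for gradient flows of analytic and definable potentials (arXiv:2612.21513; arXiv:2612.33902). The first also uses coverings by graphs of bounded slope. For an exact flow, finitely many crossings is a stronger kind of conclusion than ours. Theorem 1 covers discrete updates with arbitrary small defects and with momentum, where that conclusion is false.

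Orvieto & Lucchi (2019) obtain shadowing for optimizers under convexity or hyperbolicity assumptions. Chow & Palmer (1992) and GreenCert validate a given computation a posteriori. Yomdin (1987) gives subexponential volume growth for smooth maps of zero entropy. We know of no earlier quasi-polynomial bound of the form in Theorem 2 or Theorem 3(b) for degenerate nonconvex losses with momentum.

Several proof devices have precedents. Passing from few trajectories to small expansion is a finite-time form of the principle behind the entropy formula for random maps (Ledrappier & Young, 1988). The near-critical value estimate is due to Yomdin (1983). Lemma 1 is close to Lipschitz parametrizations of definable families (Kocel-Cynk et al., 2014). Appendix E uses boundary-value coordinates in the manner of Shilnikov (1967), and polynomial approximation in the manner of Yomdin (1987).

Our constants are not explicit, and $q$ grows with the dimension. The results give no useful numerical bound at the sizes of the GreenCert experiments. Corollary 1 certifies the dithered run, and we do not bound the full fixed-anchor gain of an undithered run. Minibatch noise, dropout, ReLU and step sizes violating (3) are not covered. In particular, the AdamW step-size restriction depends on $\epsilon$ and can be far below practical values.

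## 6 CONCLUSION

For a fixed analytic, dissipative optimizer on a compact region, a small dither makes error amplification quasi-polynomial with high probability from every checkpoint. Green-operator verification then needs polylogarithmic precision, where box continuation can need linear precision. Whether the gain is in fact polynomial remains open.

## A DISSIPATIVE OPTIMIZERS

For gradient descent, take $U=\eta\mathcal L$ and $B=I$. For momentum, take
$$U=\eta\mathcal L(x)+\tfrac\mu2|w|^2,\qquad B=\begin{pmatrix}(1-\mu)I&-\mu I\\ \mu I&\mu I\end{pmatrix}.$$
Substitution gives (2). Since $\langle Bh,h\rangle=(1-\mu)|h_x|^2+\mu|h_w|^2$, the step-size condition gives (3).

For AdamW, write $w=(m,s)$, $Q(x)=(\nabla\mathcal L,(\nabla\mathcal L)^2)$, $u=w-Q(x)$ and $\Gamma=\operatorname{diag}((1-\beta_1)I,(1-\beta_2)I)$, with $0\le\beta_i<1$. Scalar functions act coordinatewise. The update is
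$$w^+=w-\Gamma u,\qquad x^+=x-\eta\big(m^+/\sqrt{s^++\epsilon^2}+\lambda x\big).$$
Let $\phi(g)=g/\sqrt{g^2+\epsilon^2}$ and $V(x)=\mathcal L(x)+\sum_i\int_0^{x_i}\phi^{-1}(\lambda r)\,dr$. Since $\phi$ is odd and $\phi'>0$, its divided differences give $\phi(\nabla\mathcal L)+\lambda x=D(x)\nabla V$, with $D$ analytic, diagonal and positive. Hence $x^+-x=-\eta(D\nabla V+Eu)$ for an analytic matrix $E$ independent of $\eta$. Equation (2) holds with
$$U=V+\tfrac12|u|^2,\qquad B=\begin{pmatrix}(\eta D)^{-1}&-(D^{-1}E+Q'(x)^\top)\Gamma^{-1}\\0&\Gamma^{-1}\end{pmatrix}.$$
Here $\Gamma^{-1}\succeq I$ and $\nabla_w^2U=I$. Only the upper left block depends on $\eta$. For small $\eta$ it absorbs the remaining terms, which gives (3).

Finally, let $e_t=z_{t+1}-G(z_t)$ and $0\le r\le1$. As long as the segment from $z_t$ to $z_t+r\Delta z_t$ lies in $\Omega$, Taylor's theorem with (2) and (3) gives
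$$U(z_t+r\Delta z_t)-U(z_t)\le r\big(-\tfrac\gamma2|\Delta z_t|^2+C|e_t|^2\big). \tag{6}$$
Under (1), the total increase is at most $C\sigma^2/H$. For small $\sigma$, the path cannot reach the level $U(z_0)+1$. This proves the confinement statement. □

## B DEFINABLE TOOLS

Enlarge $\Omega$ slightly to a finite union of closed balls. After decreasing $\gamma\le1$, fix $\delta_0>0$ such that the hypotheses hold on its closed $3\delta_0$-neighborhood. There $G,U,B$ and their derivatives are definable and Lipschitz.

An object is *tame* if it belongs to a definable family fixed independently of $H$, $\sigma$ and the path. Radii and thresholds are parameters of these families. "Boundedly many" means at most a constant depending on the families. We use cell decomposition, definable choice and dimension theory (van den Dries, 1998), together with four facts.

**(T1)** A tame set splits into boundedly many tame pieces, in each of which any two points $a,a'$ are joined by a Lipschitz path of length at most $C|a-a'|$ (Kurdyka & Parusiński, 2006).

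**(T2)** Let a tame function $F$ be $C^1$ near a tame set of diameter $O(R)$ on which $R|\nabla F|=O(E)$. For fixed $c>0$, its values on that set are covered by boundedly many intervals of length $cE$. This follows by integrating along the paths in (T1).

**(T3)** Apart from a tame set of lower dimension, a $k$-dimensional tame set is a union of boundedly many tame $C^1$ graphs of bounded slope over open subsets of coordinate $k$-planes. To see this, partition its regular part by the largest Plücker coordinate of the tangent plane, then apply cell decomposition.

**(T4)** A bounded tame map $\Theta$ on $\mathbb R^k$ satisfies $\int|D\Theta|\le C$ over a unit ball. Off a closed tame set $Z'$ of dimension below $k$, it satisfies $|D\Theta(u)|\le C/\operatorname{dist}(u,Z')$.

The first claim in (T4) holds because each component has boundedly many monotone pieces on each coordinate line. For the second, choose $Z'$ so that $\Theta$ is $C^2$ off $Z'$ and each $\partial_i\Theta_j$ and $\partial_i^2\Theta_j$ has locally constant sign there. Then $|\partial_i\Theta_j|$ is nondecreasing in one of the directions $\pm e_i$ for a distance $\operatorname{dist}(u,Z')$. Integrating in that direction gives the bound.

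**Lemma 1 (Finite readout).** *Let $Q$ be a compact cube and $\varphi:X\times Q\to\mathbb R$ be bounded, definable and uniformly Lipschitz in its second argument. There is a bounded definable map $\Theta:X\to\mathbb R^m$ with*
$$\sup_{y\in Q}|\varphi(b,y)-\varphi(b',y)|\le|\Theta(b)-\Theta(b')|\qquad(b,b'\in X).$$

The lemma applies uniformly to families, since their parameters can be included in $b$.

*Proof.* It suffices to treat each piece of a finite definable partition. The resulting maps can be extended by zero and combined with large multiples of the pieces' indicators. By induction on $\dim X$, we may discard lower-dimensional subsets and identify $X$ with a bounded open subset of $\mathbb R^k$. The case $k=0$ is trivial.

After discarding, $\varphi$ is continuous, because fiberwise continuity implies piecewise continuity (van den Dries, 1998, Chapter 6). We may also assume that $\varphi$ is $C^1$ on an open definable set $O$ whose fibers $O_b$ are dense in $Q$. For a definable selection $y(b)\in O_b$, off a lower-dimensional set,
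$$\partial_b\varphi(b,y(b))=D[\varphi(b,y(b))]-\partial_y\varphi\,Dy(b). \tag{7}$$

Let $\mathcal V_b=\{\partial_b\varphi(b,y):y\in O_b\}$. Suppose $\mathcal V_b$ is unbounded for all $b$ in a ball. Select $y_M(b)$, definably in $(M,b)$, so that the left side of (7) has norm at least $M$. By (T4), the integral of the norm of the right side is bounded independently of $M$. This is a contradiction. We may therefore assume that every $\mathcal V_b$ is bounded and that its span has constant dimension $j$.

Select $y_1(b),\dots,y_j(b)$ whose vectors in $\mathcal V_b$ span at least half the supremal $j$-dimensional volume. By Cramer's rule, every element of $\mathcal V_b$ is a combination of these vectors with coefficients of size at most $2$. Put $\Theta_0(b)=(b,(y_i(b),\varphi(b,y_i(b)))_{i\le j})$, which is $C^1$ after discarding. By (7),
$$|\partial_b\varphi(b,y)v|\le C|D\Theta_0(b)v|\quad\text{on }O.$$

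Thus $\varphi$ is locally Lipschitz. Along any Lipschitz path in $X$, the change in $\varphi(\cdot,y)$ is at most $C$ times the length of the path's image under $\Theta_0$. Indeed, this holds for almost every small translate of the path and of $y$ by Fubini's theorem, and it passes to the limit.

Apply (T1) to $\Theta_0(X)$. Its paths project to paths in $X$, so a multiple of $\Theta_0$ works on each resulting piece. □

## C PROOF OF THE VARIATION THEOREM

### C.1 CALM INTERVALS

The states of an interval of steps include both its endpoints. Call $I$ *$\varepsilon$-calm* if $|I|=1$ or $|I|\sum_I|\Delta u_t|^2\le\varepsilon^2$. In the second case, the variation on $I$ is at most $\varepsilon$. We use three elementary facts.

- Subintervals inherit calmness, so interval counts add under common refinement.
- An interval with $|I|\sum_I|\Delta u_t|^2\le A$ splits into $O(1+A/\varepsilon^2)$ $\varepsilon$-calm intervals, by cutting it into nearly equal lengths.
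- If at most $m$ disjoint intervals have some property, the steps split into at most $2m+1$ intervals that lack it or are single steps. To see this, proceed greedily and isolate the step at which the property first appears.

**Lemma 2 (The state itself).** *A $\sigma$-admissible path has a partition into $C\ell$ intervals calm for $z_t$.*

*Proof.* Consider disjoint intervals $J$ with $|J|\mathcal E_J\ge1$, where $\mathcal E_J=\sum_J|\Delta z_t|^2$. Then $1/H\le\mathcal E_J\le CH$. In each $J$, mark a step with $|\Delta z_t|\le\sqrt{\mathcal E_J/|J|}\le\mathcal E_J$. At that step, $|\nabla U(z_t)|\le C\mathcal E_J$ by (1) and (2).

Classify $J$ by the power of two $E\le\mathcal E_J<2E$, and by an interval of length $E$ from (T2) containing the marked value of $U$. There are $C\ell$ classes. If one has $m$ members, summing (6) between its first and last marks gives $\gamma(m-2)E/2\le E+C/H\le CE$. Hence $m\le C$. □

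### C.2 INDUCTION AND OBLIQUE COORDINATES

A *$k$-atom of scale $\rho\ge\sigma$* is a tame function $\psi$ that is bounded by $C$, is $(C/\rho)$-Lipschitz, and vanishes at points of $\Omega$ whose distance from $S$ is at least $\rho$. Here $S$ is a tame set of dimension at most $k$. Lipschitz functions on tame subsets are extended by McShane's formula and truncation, which preserve tameness.

We prove by induction on $k$ that every $k$-atom has a calm partition of size $C\ell^{20(k+1)}$. For $k=-1$, the set $S$ is empty and $\psi=0$ on $\Omega$. The case $k=n$, with $S=\mathbb R^n$ and $\rho=\sigma$, gives Theorem 1 componentwise.

Lemma 2 handles scales above any fixed constant. We may therefore assume $\rho\le\varepsilon$, for a small constant $\varepsilon$ chosen at the end. We may also restrict $S$ to the $\delta_0$-neighborhood of $\Omega$.

By splitting signs and scaling, assume $0\le\psi\le1$. If $S=\bigcup S_i$ is given by (T3), then on $\Omega$
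$$\psi=\max_i\min\{\psi,(2-\operatorname{dist}(\cdot,S_i)/\rho)_+\}.$$
Each term is an atom for $S_i$ at scale $2\rho$. It thus suffices to treat one graph $S=p(O)$, where $O\subset\mathbb R^k$ is open, $p(u)=(u,g(u))$ and $|Dp|\le C$.

For $b\in S$, define the fiber $V_b=(B(b)T_bS)^\perp$. For $h\in T_bS$ and $v\in V_b$,
$$\gamma|h|^2\le\langle B(b)h,h+v\rangle\le C|h||h+v|.$$
Thus $T_bS$ and $V_b$ are uniformly transverse complements. Choose tame isometries $N_b:\mathbb R^{n-k}\to V_b$, and put $W_b=N_b^\top B(b)$. Then $W_b$ annihilates $T_bS$.

Let $L(u):\mathbb R^n\to\mathbb R^k$ have kernel $V_{p(u)}$ and satisfy $L(u)Dp(u)=I$. It is bounded and tame. Put $C_0=1+2\sup\|Dp\|\sup\|L\|$. If exactly one $b\in S$ satisfies
$$z-b\in V_b,\qquad|z-b|\le C_0\operatorname{dist}(z,S),$$
call it $\pi(z)$. A *base map* is a bounded tame map on $S$. It need not be continuous.

**Lemma 3 (Transfer to the base).** *Assume the induction claim for $k-1$, and let $\Theta$ be a base map. The steps split into $C\ell^{20k+1}$ intervals. On each, either $\psi(z_t)$ is calm, or $\pi(z_t)$ is defined at every state and $\Theta(\pi(z_t))$ is calm.*

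*Proof.* For $k=0$, $S$ is a point and the claim is immediate. Otherwise apply (T4) to $L$ and $\Theta\circ p$, extended by zero, and include $\partial O$ in $Z'$. Let $Z$ consist of $\overline S\setminus p(O\setminus Z')$ and one point of $\Omega$. Then $\dim Z<k$. The slope bound gives $\operatorname{dist}(p(u),Z)\le C\operatorname{dist}(u,Z')$.

For small fixed $c$, put
$$X_D=\{z\in\Omega:\operatorname{dist}(z,S)\le cD,\ D/2\le\operatorname{dist}(z,Z)\le4D\}.$$
A point $z\in X_D$ has a nearest point $p(u_0)$ in $S$, with $\operatorname{dist}(u_0,Z')\ge D/C$. The map
$$u\mapsto u+L(u)(z-p(u))$$
has derivative $DL(u)(z-p(u))$. For small $c'$ and $c\ll c'$, it is a $\frac12$-contraction of the ball of radius $c'D$ about $u_0$. Its fixed point is within $2\sup\|L\|\operatorname{dist}(z,S)$ of $u_0$, and so defines $\pi(z)$.

The same ball serves all points within $cD$ of $z$, and the fixed point is $C$-Lipschitz in those points. For more distant pairs, use boundedness of $\Theta$. It follows that $\Theta\circ\pi$ is $(C/D)$-Lipschitz on $X_D$.

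Any bounded, tame, $(C/D)$-Lipschitz function on a subset of $\{\operatorname{dist}(\cdot,Z)\le4D\}$ agrees there with a $(k-1)$-atom of scale $5D$: extend it and multiply by a cutoff. Let $D_0=2\rho/c$. Let $D=2^jD_0$ run through the $O(\ell)$ values needed to reach $\operatorname{diam}\Omega$. Take the following atoms:

- $(4-\operatorname{dist}(\cdot,Z)/D)_+$;
- atoms agreeing with $\min\{1,\operatorname{dist}(\cdot,S)/D\}$ within $4D$ of $Z$;
- atoms agreeing with the components of $\Theta\circ\pi$ on $X_D$;
- one atom agreeing with $\psi$ within $4D_0$ of $Z$.

By induction, $C\ell^{20k+1}$ intervals suffice to make each of them $(c/4)$-calm. Consider such an interval with more than one step. If it begins within $2D_0$ of $Z$, it stays within $3D_0$, and $\psi$ is calm. Otherwise its distance from $Z$ stays in $[D/2,3D]$ for some $D$.

If every state is then at distance at least $cD/2\ge\rho$ from $S$, we have $\psi=0$ throughout. In the remaining case, every state lies in $X_D$, so each component of $\Theta\circ\pi$ is calm. A bounded subdivision finishes the proof. □

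For $k=n$ we have $\pi(z)=z$, and Lemma 3 with $\Theta=\psi$ completes the induction step. From now on, $k<n$.

### C.3 BASE MAPS AND EPOCHS

Let $R_0$ be the power of two in $[C_0\rho,2C_0\rho)$. We use three grids of powers of two, each of size $O(\ell)$:
$$\text{radii }R\in[R_0,\delta_0],\qquad\text{weights }w\in[1/(2H),1],\qquad\text{energies }E\in[\sigma^2/(2H),CH].$$
We now form a list of base maps that does not depend on the path.

**(a) Coordinates and output.** List $b$, $N_b$ and $W_b$. Also list the map from Lemma 1 for $\psi(b+R_0N_by)$ on $\|y\|_\infty\le2$.

**(b) Bending terms.** For each $(R,w)$, apply (T1) to $\{(b/R,W_b/w):b\in S\}$ to obtain a partition of $S$. Call $b'\in S$ a *candidate* for $b$ if it lies in the same piece and
$$|W_{b'}-W_b|\le w,\qquad|b'-G(b)|\le(1+\operatorname{Lip}G)R.$$
Two candidates $b',b''$ are joined in $S$ by a path $\Gamma$ of length $O(R)$ along which $|W_\Gamma-W_b|=O(w)$. Since $W_\Gamma\Gamma'=0$ almost everywhere,
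$$|W_b(b''-b')|=\Big|\int(W_b-W_\Gamma)\Gamma'\Big|\le C_1Rw. \tag{8}$$
Put $\omega_{R,w}(b)=W_b(b'-b)$ for a definably chosen candidate, or $0$ if there is none. List the indicators of all pieces. For $R\le R'$ and $w\le w'$, also list the indicator of
$$|\omega_{R,w}(b)-\omega_{R',w'}(b)|\le2C_1R'w'. \tag{9}$$

**(c) Potentials and their centers.** For $32R\le\delta_0$, a *shell of radius $R$* is the ball $|y|\le R$ or the annulus $R\le|y|\le2R$ in $\mathbb R^{n-k}$. A *shell potential* on a shell $A$ is a function $F_A(b,y)=U(b+N_by)+\langle\omega,y\rangle$. On the ball, $\omega=\omega_{16R,w}(b)$. On the annulus,
$$\omega=(2-|y|/R)\,\omega_{16R,w}(b)+(|y|/R-1)\,\omega_{32R,w'}(b).$$
There are $O(\ell^3)$ shell potentials. All are bounded, tame and smooth in $y$.

For each potential and energy $E$, consider its values on $\{y\in A:R|\nabla_yF_A|\le C_2E\}$. The constant $C_2$ is the one in (17), and does not depend on the choices made here. By (T2) and definable choice, these values lie within $\gamma E/8$ of boundedly many bounded tame functions $\zeta(b)$, called *centers*. There are $O(\ell^4)$ centers in total.

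For each potential, each center and each energy $\bar E$, form the compact set
$$\mathcal G_b=\big\{\big(y/R,\ (F_A(b,y)-\zeta(b))/\bar E\big):y\in A,\ |F_A(b,y)-\zeta(b)|\le\bar E\big\}.$$
List the map from Lemma 1 for $\min\{1,\operatorname{dist}(\cdot,\mathcal G_b)\}$ on $[-2,2]^{n-k+1}$.

The full list has $O(\ell^8)$ members, drawn from finitely many families. Apply Lemma 3 to each and take the common refinement with Lemma 2. Set aside intervals already calm for $\psi$. On the others, write
$$b_t=\pi(z_t),\qquad z_t=b_t+N_ty_t,\qquad a_t^2=H^{-2}+|\Delta z_t|^2+\sum_\Theta|\Theta(b_{t+1})-\Theta(b_t)|^2,$$
where $N_t=N_{b_t}$ and $W_t=W_{b_t}$. A further subdivision by a factor $O(\ell^8)$ leaves at most $C\ell^{20k+17}$ intervals. Each is a single step or satisfies
$$|I|\sum_{t\in I}a_t^2\le\varepsilon^2. \tag{10}$$

Call the latter intervals *epochs*. On an epoch, $\sum a_t\le\varepsilon$, so every listed indicator is constant. It remains to split one epoch into $C\ell^2$ intervals calm for $\psi$.

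We may assume that $\psi$ is nonzero at some state of the epoch. Then $\operatorname{dist}(z_t,S)\le2\varepsilon$ throughout, and
$$r_t:=R_0+|y_t|+|y_{t+1}|\le6C_0\varepsilon.$$
The constants in (11)–(19) are independent of $\varepsilon$.

### C.4 DESCENT IN THE FIBER

Put $\omega_t=W_t\Delta b_t$. We have $\Delta z_t=\Delta b_t+N_t\Delta y_t+O(r_ta_t)$ and $B(z_t)=B(b_t)+O(r_t)$. The defect is at most $r_ta_t$. Multiplying (2) by $N_t^\top$ therefore gives
$$N_t^\top\nabla U(z_t)+\omega_t=-N_t^\top B(b_t)N_t\,\Delta y_t+O(r_ta_t+\varepsilon|\Delta y_t|). \tag{11}$$
The bending term $\omega_t$ may be much larger than this error. We absorb it into a potential.

Say that $(R,w)$ is *attained* at step $t$ if $r_t\le R$ and $a_t\le w$. In that case $b_{t+1}$ is a candidate for $b_t$, so (8) gives $|\omega_t-\omega_{R,w}(b_t)|\le C_1Rw$. If $(R,w)$ is attained at some step $s$ of the epoch, then at every step $t$ of the epoch,
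$$|\omega_t-\omega_{R,w}(b_t)|\le C\max\{R,r_t\}\max\{w,a_t\}. \tag{12}$$
To prove this, let $(R',w')$ be the least grid pair dominating both $(R,w)$ and $(r_t,a_t)$. Both grid pairs are attained at $s$, so (9) holds at $b_s$. Its indicator is constant, so it holds at $b_t$. Since $(R',w')$ is attained at $t$, (12) follows.

Let $R_*$ be the least radius with $R_*\ge\min_Ir_t$. For $R_*\le R\le\delta_0/16$, let $w(R)$ be the least weight for which $(16R,w(R))$ is attained in the epoch. It is nonincreasing in $R$ and at most $2\varepsilon$. Define $\omega(b,s)$ to equal $\omega_{16R,w(R)}(b)$ at $s=R$, to be linear between consecutive radii, and to be constant for $s\le R_*$. Put
$$F(b,y)=U(b+N_by)+\langle\omega(b,|y|),y\rangle.$$
This function is continuous in $y$. On the ball of radius $R_*$ and on each subsequent annulus, it is a shell potential. Gradients below are taken within a shell.

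Suppose $|y-y_t|\le|\Delta y_t|+r_t/10$. We claim that
$$\big|\nabla_y\langle\omega(b_t,|y|),y\rangle-\omega_t\big|\le C(r_ta_t+\varepsilon|\Delta y_t|). \tag{13}$$
A shell containing $y$ has radius $R\le3r_t$. By (12), the left side is at most $Cr_t\max\{a_t,w(R)\}$. If $|\Delta y_t|\ge r_t/10$, use $w(R)\le2\varepsilon$. Otherwise $r_t\le R_0+2|y|+r_t/2$, so $r_t\le10R$ and $w(R)\le2a_t$. This proves (13).

Equations (11) and (13) give
$$|\nabla_yF(b_t,y_t)|\le C(|\Delta y_t|+r_ta_t). \tag{14}$$
Now let $|y-y_{t+1}|\le3r_ta_t$. Expand $U$ to second order between $y_t$ and $y$, and integrate (13) along the same segment. By (11) and (3), for small $\varepsilon$,
$$\begin{aligned}F(b_t,y)-F(b_t,y_t)&\le-\gamma|\Delta y_t|^2+C(r_ta_t+\varepsilon|\Delta y_t|)(|\Delta y_t|+r_ta_t)\\&\le-\tfrac\gamma2|\Delta y_t|^2+Cr_t^2a_t^2.\end{aligned} \tag{15}$$

### C.5 COUNTING RETURNS

For $J\subset I$, now write $\mathcal E_J=\sum_J|\Delta y_t|^2$. Call $J$ *busy* if one of its states has $|y_t|\le R_0$ and $|J|\mathcal E_J\ge R_0^2$. An interval containing a busy interval is busy. On a busy interval, Cauchy–Schwarz and (10) give
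$$r_t\le5\sqrt{|J|\mathcal E_J},\qquad\sum_Jr_t^2a_t^2\le25\varepsilon^2\mathcal E_J. \tag{16}$$

Take any collection of disjoint busy intervals. In each, mark a step minimizing $|\Delta y_t|^2+r_t^2a_t^2$. Let $E\le\mathcal E_J<2E$ be its grid energy, and let $R$ be the radius of a shell containing the marked $y_t$. By (14) and (16),
$$R|\nabla_yF(b_t,y_t)|\le C_2E. \tag{17}$$
Hence $|F(b_t,y_t)-\zeta(b_t)|\le\gamma E/8$ for a center $\zeta$ belonging to that shell potential and energy. Classify the intervals by shell, energy and center. Within the epoch there are $C\ell^2$ classes.

Suppose three intervals share a class. Let $J$ run from the first marked state to the third, and put $\mathcal E=\mathcal E_J$. It contains the middle interval, so it is busy and $\mathcal E\ge E$. Set
$$g_t=F(b_t,y_t)-\zeta(b_t),$$
and let $\bar E$ be the least energy dominating $E$ and all $|g_t|$ on $J$.

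For $t\in J$, use the set $\mathcal G_b$ belonging to $\zeta$, $\bar E$ and a shell containing $y_{t+1}$, of radius $R\le3r_t$. The point $(y_{t+1}/R,g_{t+1}/\bar E)$ lies in $\mathcal G_{b_{t+1}}$. By the choice of base maps, it is within $a_t$ of $\mathcal G_{b_t}$. Thus some $y$ satisfies
$$|y-y_{t+1}|\le3r_ta_t,\qquad g_{t+1}\le F(b_t,y)-\zeta(b_t)+\bar Ea_t.$$
With (15), this gives
$$g_{t+1}-g_t\le-\tfrac\gamma2|\Delta y_t|^2+Cr_t^2a_t^2+\bar Ea_t. \tag{18}$$

Let $Y$ be the sum over $J$ of the last two terms. By (16), $Y\le C\varepsilon^2\mathcal E+\varepsilon\bar E$. Both endpoint values of $g$ have size at most $\gamma E/8$, and the total upward movement of $g$ is at most $Y$. Therefore $|g_t|\le E+Y$ on $J$, and $\bar E\le2(\mathcal E+Y)$. It follows that $Y\le C\varepsilon\mathcal E$. Summing (18) now gives
$$\tfrac\gamma2\mathcal E\le\tfrac\gamma4\mathcal E+C\varepsilon\mathcal E, \tag{19}$$
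which is impossible for small $\varepsilon$. Fix such an $\varepsilon$.

An epoch therefore contains at most $C\ell^2$ disjoint busy intervals. It splits into $C\ell^2$ single steps and intervals that are not busy. There are two cases for an interval $J$ that is not busy.

- Every state has $|y_t|>R_0$. Then $\psi=0$ throughout.
- We have $|J|\mathcal E_J<R_0^2$, and every state has $|y_t|\le2R_0$. Then item (a) gives $|\psi(z_{t+1})-\psi(z_t)|\le C|\Delta y_t|/R_0+a_t$. A bounded subdivision makes $\psi$ calm.

The total number of intervals is at most $C\ell^{20k+19}$. This completes the induction and proves Theorem 1. □

## D GAIN AND CLOSURE

### D.1 COVERING ALL NUMERICAL RUNS

Measure distance between paths by $\max_t|z_t-\bar z_t|$.

**Lemma 4 (Trajectory cover).** *For $\sigma\le1/2$, the $\sigma$-admissible paths are covered by $\exp(C\ell^{q-1})$ balls of radius $\sigma$ with $\sigma$-admissible centers.*

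*Proof.* The map $G\times G$ is dissipative on $\Omega\times\Omega$, with energy $U(z)+U(\bar z)$. Let $z,\bar z$ be admissible paths within distance $\rho\ge\sigma$ of each other. Their pair is $\sqrt2\sigma$-admissible. Apply Theorem 1 to $(z-\bar z)/\rho$, clipped coordinatewise to $[-1,1]$. It shows that the difference path has length at most $V\rho$, where $V=C\ell^{40n+20}$.

Fix $\bar z$. Record time zero, and each time at which $z-\bar z$ has moved more than $\rho/8$ since the previous record. At these times, also record the nearest point of a fixed $\rho/8$-net of the radius-$\rho$ ball. There are at most $8V+1$ records, and they determine $z$ within $\rho/4$.

The admissible paths in a ball of radius $\rho$ are therefore covered by $(CH)^{CV}$ balls of radius $\rho/2$ with admissible centers. Iterate through the $O(\ell)$ scales from $\operatorname{diam}\Omega$ to $\sigma$. □

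### D.2 PROOF OF THEOREM 2

Put $\sigma=\sqrt nH\tau$ and $\Lambda=4nH$. A dithered run that stays in $\Omega$ is $\sigma$-admissible. Fix a center $\bar z$ from Lemma 4. Write $\Phi(t,s)=DG(\bar z_{t-1})\cdots DG(\bar z_s)$, with $\Phi(t,t)=I$.

Divide time into deterministic blocks. A block starting at $u$ ends at the first $v$ such that $\|\Phi(v,s)\|\ge\Lambda$ for some $u<s\le v$. Let $m(\bar z)$ be the number of completed blocks. Inside every block, including a final incomplete one, all propagators have norm at most $C\Lambda$.

Suppose the run remains within $\sigma$ of $\bar z$. Linearizing along $\bar z$ on a completed block gives
$$\Big|\Phi(v,u)(z_u-\bar z_u)+\sum_{t=u}^{v-1}\Phi(v,t+1)\big(G(\bar z_t)-\bar z_{t+1}+\tau\xi_t\big)\Big|\le\sigma+C\Lambda H\sigma^2\le2\sigma, \tag{20}$$
where the last step uses $\tau\le cH^{-3}$.

Some column of $\Phi(v,s)$ has norm at least $\Lambda/\sqrt n$. Flipping the corresponding sign in $\xi_{s-1}$ changes the vector in (20) by at least $2\tau\Lambda/\sqrt n=8\sigma$. At most one of the two signs can satisfy (20). Conditional on the signs before time $u$, inequality (20) thus has probability at most $1/2$. The run remains within $\sigma$ of $\bar z$ with probability at most $2^{-m(\bar z)}$.

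Take a union bound over the centers. Outside an event of probability $\delta$, every center within $\sigma$ of the run satisfies
$$m(\bar z)\le C\ell^{q-1}+\log_2(1/\delta).$$

The Jacobians along the run differ from those along such a center by at most $C\sigma$. Since $\Lambda H\sigma$ is small, variation of constants bounds the run's propagators within each block by $C\Lambda$. Multiplying across blocks gives $\kappa\le H(C\Lambda)^{m(\bar z)+1}$. Both $\ell$ and $\log H$ are $O(\log(1/\tau))$, so (5) follows. □

### D.3 PROOF OF COROLLARY 1

Let $DG$ be $M$-Lipschitz on the $2\rho_0$-neighborhood of $\Omega$. We use the following case of Theorem 1 of Anonymous (2027). Suppose an anchored reference lies within $\rho_0$ of $\Omega$, has defects at most $\nu$, and has gain at most $\hat\kappa$. If
$$2M\hat\kappa^2\sqrt H\nu\le1,\qquad2\hat\kappa\sqrt H\nu\le\rho_0, \tag{21}$$
then the true trajectory is within $2\hat\kappa\sqrt H\nu$ of the reference. In the notation of that theorem, take $\widetilde z=0$, $\alpha=\hat\kappa\sqrt H\nu$ and $E=2\alpha$. A prescribed additive forcing changes only the defects, so the statement applies to (4).

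The verifier rolls out (4) from $z_0$ with local error $\nu=O(2^{-b})$, obtaining a reference $\bar z$. Let $\bar K$ be its Green operator. The verifier applies it to a Gaussian probe $g$ by the forward recurrence. The result is $w=\bar K(g+r)$ with $|r|\le\sqrt H\nu\le\delta/2$. It sets $\hat\kappa=2|w|/\delta$, checks the location of $\bar z$, and tests (21).

With probability at least $1-\delta$, the projection of $g$ on a top right singular vector of $\bar K$ has size at least $\delta$. On that event, $\hat\kappa\ge\|\bar K\|$. This proves the false-issuance bound.

For issuance, suppose the run stays in $\Omega$ and satisfies (5). Apply (21) with the true run as the reference for the forced recurrence satisfied by $\bar z$. This gives $\max_t|\bar z_t-z_t|\le2\kappa\sqrt H\nu$. When $4M\kappa^2\sqrt H\nu\le1$, a Neumann series gives $\|\bar K\|\le2\kappa$.

Except with probability $\delta$, we have $|g|^2\le nH/\delta$, and then $\hat\kappa\le C\kappa\sqrt H\delta^{-3/2}$. The stated choice of $b$ ensures all the required inequalities and a radius at most $\varepsilon_0$. □

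## E RUNS WITHOUT DITHER

### E.1 TWO-SIDED RESPONSE

**Lemma 5 (Polynomial response on each piece).** *Let $\bar z$ stay in $\Omega$ with defects at most $H^{-2}$. Its steps split into $C\log^{20n+22}H$ intervals with the following property. On an interval with endpoint states $u<v$, there is a linear map $\beta(h)$ of $(h_u,h_v)$ into an $n$-dimensional space, of norm at most $2$, such that every real or complex sequence satisfies*
$$\max_t|h_t|\le CH\big(|\beta(h)|+\max_t|h_{t+1}-DG(\bar z_t)h_t|\big). \tag{22}$$

*Proof.* Write $M=\nabla^2U$, and let $\iota=\varepsilon^2/H$ for a small constant $\varepsilon$. Let $\chi$ be the continuous ramp that is $0$ below $-1/4$ and $1$ above $1/4$. Apply Theorem 1, with $\sigma=1/H$, to the state and to the following tame maps:

- the resolvents $R_\lambda=\lambda(M-i\lambda I)^{-1}$, for powers of two $\lambda\in[1/H,C]$;
- the ordered eigenvalues of $M/\iota$, clipped to $[-1,n+1]$;
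- the matrices $\chi(M/\iota-jI)$, for $j=0,\dots,n$.

These maps are bounded and $O(H)$-Lipschitz. Define $a_t^2$ as $H^{-2}$ plus the sum of all their squared increments, including that of the state. After refinement and subdivision, the stated number of intervals suffices for (10) to hold on each interval with more than one step. On a single step, take $\beta(h)=h_u$.

On a longer interval $I$, choose $j\in\{0,\dots,n\}$ such that $M_u/\iota$ has no eigenvalue in $(j-\frac12,j+\frac12)$. Throughout $I$, the matrix $P_t=\chi(M_t/\iota-jI)$ is then the spectral projector onto eigenvalues above $j\iota$. We have $\|P_u-P_v\|\le\varepsilon$, so the two ranks agree. Put
$$\beta(h)=(P_uh_u,\ (I-P_v)h_v).$$

The resolvent identity gives $\lambda\Delta M_t=-(M_{t+1}-i\lambda I)(\Delta R_\lambda)_t(M_t-i\lambda I)$. Let $e,e'$ be unit eigenvectors of $M_t,M_{t+1}$ with eigenvalues $\alpha,\alpha'$. Choosing $\lambda$ comparable to $|\alpha|+|\alpha'|+1/H$ gives $|\langle\Delta M_te,e'\rangle|\le Ca_t\lambda$. Expand a vector $h$ in both eigenbases, and use $\|\Delta M_t\|+1/H\le Ca_t$. The result is
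$$|\langle\Delta M_th,h\rangle|\le Ca_t|h|\big(|M_th|+a_t|h|\big). \tag{23}$$

It suffices to prove (22) for real sequences. Let $m=\max_t|h_t|$, let $g$ be the maximum residual in (22), and put $s_t=a_tm+g$. Differentiating (2) gives $B(\bar z_t)\Delta h_t=-M_th_t+O(s_t)$. By (3) and (23),
$$\langle M_{t+1}h_{t+1},h_{t+1}\rangle-\langle M_th_t,h_t\rangle\le-\gamma|\Delta h_t|^2+Cs_t^2.$$
At the endpoints,
$$\langle M_uh_u,h_u\rangle\le C|\beta|^2+n\iota m^2,\qquad\langle M_vh_v,h_v\rangle\ge-C|\beta|^2.$$
Summation, (10) and Cauchy–Schwarz now give
$$\sum_I|\Delta h_t|\le C\big(\sqrt H|\beta|+Hg+\varepsilon m\big).$$
Finally, $|h_u|\le2|\beta|+\varepsilon m+|h_v-h_u|$. Hence $m\le CH(|\beta|+g)+C\varepsilon m$, where $C$ is independent of $\varepsilon$. Taking $\varepsilon$ small proves (22). □

### E.2 SHADOWING

On each interval, the linear boundary problem has as many equations as unknowns. By (22), it is invertible with inverse norm at most $CH$. Extend $G$ holomorphically near $\Omega$, and consider
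$$\bar z_{t+1}+h_{t+1}=G(\bar z_t+h_t),\qquad\beta(h)=\beta. \tag{24}$$
On $\max_t|h_t|\le c'/H$, the nonlinear remainder has Lipschitz constant $O(c'/H)$. Choose $c'$ small, and then $c$ small.

If the defects are at most $\nu\le cH^{-2}$ and $|\beta|\le r_0:=cH^{-2}$, the contraction principle gives a unique solution of (24) in that ball. The solution is holomorphic in $\beta$, real for real $\beta$, and bounded by $CH(|\beta|+\nu)$. Taking $\beta=0$ proves Theorem 3(a).

### E.3 MEAN SENSITIVITY

Fix indices $i,j$, a line parallel to the $j$th coordinate axis, and a value $\alpha$. Call a point $z\in X_H$ on this line a *solution* if
$$(G^H)_i(z)=\alpha,\qquad|\partial_j(G^H)_i(z)|\ge1.$$
We show that there are at most $\exp(C\log^qH)$ solutions. The one-dimensional area formula and Fubini's theorem then give part (b), since $\alpha$ ranges over a bounded set and derivatives below $1$ contribute at most a constant.

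By Lemma 4 with $\sigma=r_0/100$, it suffices to count the solutions whose runs lie within $2\sigma$ of one solution's run $\bar z$. Apply Lemma 5 to $\bar z$, obtaining $N\le C\log^{20n+22}H$ intervals. By uniqueness in (24), each such run is determined by its boundary data $\boldsymbol\beta=(\beta_1,\dots,\beta_N)$, and every $|\beta_k|\le r_0/8$.

These data satisfy a system $\mathcal F(\boldsymbol\beta)=0$ of $nN$ equations. There are $n(N-1)$ matching conditions, $n-1$ conditions on the initial state and one on the final state. Each equation is a sum of at most two bounded holomorphic functions, each depending on a single $\beta_k$ in the ball of radius $r_0$.

At a solution, $\|D\mathcal F^{-1}\|\le C^H$. To see this, note that a tangent vector defines a piecewise solution of the linearized recurrence. Its jumps and endpoint errors are the components of its image under $D\mathcal F$. Suppose these components are at most $1$. The initial variation is then $se_j+O(1)$ for some scalar $s$, and the final condition gives
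$$|s\,\partial_j(G^H)_i|\le C^H.$$
Thus $|s|\le C^H$. All state variations, and hence all boundary variations, are at most $C^H$ after enlarging $C$.

Cauchy estimates bound $D^2\mathcal F$ by a power of $H$ where all $|\beta_k|\le r_0/4$. By the quantitative inverse function theorem, the solutions are centers of disjoint balls of radius $C_3^{-H}$. Moreover, any holomorphic system within $C_4^{-H}$ of $\mathcal F$ in $C^1$ has a nondegenerate zero in each of these balls.

Truncate the Taylor series of $\mathcal F$ at degree $d$. Where all $|\beta_k|\le r_0/4$, the $C^1$ error is at most $2^{-d}$ times a power of $H$. A degree $d=O(H)$ therefore suffices. By Bézout's inequality, the truncated system has at most
$$d^{nN}\le\exp(C\log^{20n+23}H)$$
isolated zeros. Multiplying by the size of the cover proves Theorem 3(b). □
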